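# Zero-order optimization under arbitrary noise: the minimax rate is set by a Hellinger modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a strongly convex, $\beta$-smooth function of $d$ variables from noisy values. Sharp rates are known for Gaussian noise and for adversarial noise with bounded variance. We treat a general model, in which the law of each error is chosen adaptively from an arbitrary convex class, with no centering or moment condition. Let $\eta(v)$ be the least value, over the class, of the largest squared Hellinger distance between a law and its shifts by at most $v$. We show that accuracy $\varepsilon$ costs $d/\eta(\varepsilon^{\beta/(2\beta-2)}/\sqrt d)$ queries, up to logarithmic factors and a smoothing of the noise at an arbitrarily fine scale. The lower bound has no logarithmic loss and holds for i.i.d. noise with any law on the real line. The same modulus determines the minimax cumulative regret. One algorithm attains these rates without knowing the noise for log-concave laws, Student laws and several adversarial classes.

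## 1 Introduction

A learner wishes to minimize an unknown strongly convex function $f:\mathbb R^d\to\mathbb R$. At step $t$ it chooses a point $z_t$ and observes
$$y_t=f(z_t)+\xi_t .$$
For functions of Hölder smoothness $\beta\ge2$, the optimization error after $T$ queries decays as $T^{-(\beta-1)/\beta}$ under regular noise [19]. Akhavan, Pontil and Tsybakov [1] made the dependence on $d$ explicit up to a factor $d$. They also showed that, with randomized queries, the errors need be neither centered nor independent: a bound on their second moments is enough. The remaining gap in $d$ has since been closed [2, 16, 22]. For Gaussian noise, accuracy $\varepsilon$ costs $d^2\varepsilon^{-\beta/(\beta-1)}$ queries.

This theory describes the noise by two unrelated numbers. Upper bounds use its variance, and lower bounds use its Fisher information. Either may be infinite, as for Cauchy noise and uniform noise respectively. It is also unclear whether adversarial noise is free in general or only under a variance constraint. We ask:

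- (a) Which property of the noise determines the cost of optimization, jointly in $d$ and $\varepsilon$?
- (b) Can this cost be attained when the noise is adversarial, or when its law is unknown?

Our method is Algorithm 1. It estimates directional derivatives by testing whether residuals are independent of the random signs used in the queries. The radii $r_j$ and the survival rule are specified in Section 2.

> **Algorithm 1. Descent with randomized sign tests**
>
> **Requires** a budget $T$, a resolution $\delta$ and a finite family of tests $\Psi$.
>
> **Initialization** $x_0=0$, $\varepsilon_0=\bar LR^2/2$.
>
> **For** $k=0,1,\dots$, until the budget is spent:
> 1. Draw a uniformly random orthonormal basis and set $b=\sqrt{\alpha\varepsilon_k/d}$.
> 2. For each basis vector $\zeta$, repeatedly draw a uniform index $j$ and a uniform sign $s$, and query $x_k+sr_j\zeta$. Stop when all surviving slopes fit in an interval of length $2b$. Let $p(\zeta)$ be its midpoint, or $0$ if none survives.
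> 3. Set $x_{k+1}=x_k-\bar L^{-1}\sum_\zeta p(\zeta)\zeta$ and $\varepsilon_{k+1}=(1-\frac{\alpha}{2\bar L})\varepsilon_k$. If $\|x_{k+1}\|>R_1$, reset it to $0$.
>
> **Return** the last pair $(x_k,\varepsilon_k)$.

**Contributions.** Put
$$v_\varepsilon=\varepsilon^{\beta/(2\beta-2)}/\sqrt d ,$$
and let $\eta$ be the Hellinger modulus defined in (1) below.

**i)** For i.i.d. noise with any law $F$, every strategy needs $c\,d/\eta_F(v_\varepsilon)$ queries.

**ii)** For every convex class $\mathcal P$ of laws, Algorithm 1 matches this bound at the least favorable law, up to logarithms and a fine smoothing, even against an adversary who chooses the laws adaptively.

**iii)** A single choice of $\Psi$ is nearly optimal for a broad family of unknown laws. Its accuracy certificate is valid for all noise laws.

**iv)** We obtain the corresponding minimax regret and show that it does not depend on $\beta$.

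**v)** We derive explicit rates. Under uniform noise, for example, the complexity is exactly of order $d^{3/2}\varepsilon^{-\beta/(2\beta-2)}$, and the regret is $d^{3/2}$ up to logarithms.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for derivatives. We write $x^*$ for the minimizer and $f^*=f(x^*)$. The constants $c,C,\varepsilon_*>0$ depend only on the parameters $(\beta,\alpha,\bar L,L,R)$ of the function class. Unless stated otherwise, they do not depend on $d,T,\varepsilon,\delta$ or the noise. We assume $T\ge3$ and $0<\delta\le1/2$, and put $\Lambda=\log(dT/\delta)$.

**Organization.** Section 2 gives the model and three lemmas. Sections 3 and 4 treat the optimization error and the regret, and Section 5 computes examples. Section 6 contains the lower bound, and Section 7 discusses earlier work. Full proofs are in the appendices.

## 2 Preliminaries

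Fix $\beta\ge2$, $\alpha,L,R>0$ and $\bar L\ge3\alpha$, with $L=\bar L$ if $\beta=2$. Let $\ell=\lceil\beta\rceil-1$.

**Assumption 2.1.** The function $f$ belongs to the class $\mathcal F$ of $\alpha$-strongly convex functions with $\bar L$-Lipschitz gradient such that $\|x^*\|\le R$, $|f(0)|\le R$ and
$$\|D^\ell f(x)-D^\ell f(z)\|\le L\|x-z\|^{\beta-\ell}\qquad\text{for all }x,z\in\mathbb R^d.$$

**Assumption 2.2 ($\mathcal P$-noise).** Let $\mathcal P$ be a set of probability laws on $\mathbb R$. Given the whole history before step $t$, the variable $\xi_t$ is independent of the fresh random numbers that the learner uses at step $t$, and its conditional law $F_t$ belongs to $\mathcal P$.

The adversary thus knows $f$ and the past, but not the current randomization. A singleton $\mathcal P$ gives i.i.d. noise. The class $\{F:\int u^2dF\le\sigma^2\}$ gives a conditional version of the model of [1].

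Let $T^*(\varepsilon,\mathcal P)$ be the least budget with which some strategy outputs $\hat x$ satisfying $f(\hat x)-f^*\le\varepsilon$ with probability at least $2/3$, for all $f\in\mathcal F$ and all $\mathcal P$-noises.

**The moduli.** Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Let $F_u$ be the shift of $F$ by $u$, and write $H_F(u)=H(F,F_u)$. Define
$$\eta_F(v)=\sup_{|u|\le v}H_F^2(u),\qquad \eta_{\mathcal P}(v)=\inf_{F\in\mathcal P}\eta_F(v).\tag{1}$$
The function $H_F$ is even and subadditive, so
$$H_F^2(u)\le(1+|u|/v)^2\,\eta_F(v).\tag{2}$$

Let $\upsilon_\delta$ be the uniform density on $[-\delta,\delta]$. Put $F^\delta=F*\upsilon_\delta$ and $\mathcal P^\delta=\{F^\delta:F\in\mathcal P\}$. Since $H^2$ is convex and is bounded by the $L^1$ distance,
$$H^2_{F^\delta}(u)\le|u|/\delta,\qquad H^2(F,F^\delta)\le\eta_F(\delta).\tag{3}$$

We also need the interval modulus
$$\iota_F(v)=\sup_{I,\ |u|\le v}\big(\sqrt{F(I)}-\sqrt{F(I+u)}\big)^2,\qquad \iota_{\mathcal P}(v)=\inf_{F\in\mathcal P}\iota_F(v).$$
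Here $I$ ranges over intervals and half-lines whose finite endpoints lie in $[-1/\delta,1/\delta]$. Data processing gives $\iota_{\mathcal P^\delta}\le\eta_{\mathcal P^\delta}\le\eta_{\mathcal P}\le2$.

**Parameters of Algorithm 1.** Let $R_1=R(1+\sqrt{\bar L/\alpha})$. Let $M\ge1$ bound $|f|$ and $\|\nabla f\|$ on the ball of radius $R_1+1$, uniformly over $\mathcal F$. By equivalence of norms and scaling, there is $C_1=C_1(\ell)$ such that
$$\max\{r|Q'(0)|,\,|Q(2r)|\}\le C_1\max_{0\le i<\ell}|Q(2^{-i}r)|\tag{4}$$
for all $r>0$ and all polynomials $Q$ of degree at most $\ell$ with $Q(0)=0$. Set
$$\tau=\delta/T,\qquad J=\ell+\lceil\log_2(2M/\tau)\rceil,\qquad L'=A\sqrt{\Lambda/d}.$$
At iteration $k$, define $h$ by $b=4C_1L'h^{\beta-1}$, and put $r_j=2^{-j}h$ for $0\le j<J$. The constant $A$ is taken large enough that $h\le1$ and Lemma 2.3 holds.

A *call* is the execution of Step 2 for one vector $\zeta$. It makes at least one query. Within a call, the observations are $y_i=o_{j_i}+s_i\Delta_{j_i}+\xi_i$, where
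$$o_j=\tfrac12\{f(x_k+r_j\zeta)+f(x_k-r_j\zeta)\},\qquad \Delta_j=\tfrac12\{f(x_k+r_j\zeta)-f(x_k-r_j\zeta)\}.$$
The target is the slope $p^*=\langle\nabla f(x_k),\zeta\rangle$.

A pair $(p,D)\in\mathbb R\times\mathbb R^J$ is a *candidate* if there is a polynomial $Q$ of degree at most $\ell$ with $Q(0)=0$ and $Q'(0)=p$ such that, for all $j$,
$$|D_j|\le Mr_j,\qquad |D_j-Q(r_j)|\le L'r_j^\beta .$$

Let $[D]$ be a nearest point of $\tau\mathbb Z^J$ to $D$, and let $\mathcal L=\tau\mathbb Z^J\cap[-2M-1,2M+1]^J$. A *test* is a vector of functions $\psi_j=\chi_j*\upsilon_\delta$, $0\le j<J$, with $|\chi_j|\le1/4$. Define
$$S_n(D,\psi)=\sum_{i\le n}\big\{s_i\psi_{j_i}(e_i)-\psi_{j_i}(e_i)^2\big\},\qquad e_i=y_i-s_i[D]_{j_i}.$$
A candidate, and with it its slope $p$, *survives* at time $n$ if
$$\max_{\psi\in\Psi}S_n(D,\psi)\le\lambda+1,\qquad\text{where }\lambda=\log(4T^2|\Psi||\mathcal L|).$$

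**Lemma 2.3.** At each iteration, with probability at least $1-1/(2T^2)$, the pair $(p^*,\Delta)$ is a candidate for all $d$ basis vectors.

A multimodal noise law may be almost invariant under some large shifts. A single difference $\Delta_j$ then cannot be estimated. The next lemma shows that a wrong slope cannot hide in this way at all radii at once.

Given an integer $K$, say that $u\in\mathbb R^J$ *spans* $v$ if every $t\in[0,v]$ is within $2KJ\tau$ of a sum $\sum_jn_j|u_j|$ with $n_j\in\{0,\dots,K\}$.

**Lemma 2.4.** There is an integer $K\le C\sqrt\Lambda$ such that, if two candidates $(p,D)$ and $(p',D')$ at iteration $k$ satisfy $|p-p'|>b$, then $[D]-[D']$ spans $v_{\varepsilon_k}$.

Finally, let $j$ and $s$ be uniform and let $\xi\sim F$, all independent. Define
$$\Gamma_F(o,u,\psi)=\mathbb E\big[s\psi_j(o_j+su_j+\xi)-2\psi_j(o_j+su_j+\xi)^2\big].$$
This quantity is affine in $F$.

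**Lemma 2.5.** The following statements hold with families of size $\log|\Psi|\le C\Lambda^2$. In both, $o,u\in\mathcal L$ and $v\le v_{\varepsilon_0}$ are arbitrary subject to $u$ spanning $v$.

(i) For each convex $\mathcal P$ there is a family $\Psi$ such that, for all $F\in\mathcal P$,
$$\eta_{\mathcal P^\delta}(v)\le C\Lambda^3\big(\max_{\psi\in\Psi}\Gamma_F(o,u,\psi)+1/T\big).$$

(ii) There is one family $\Psi$ such that, for every law $F$, the same inequality holds with $\iota_{F^\delta}(v)$ on the left.

## 3 Upper bounds

**Theorem 3.1 (Known noise class).** Let $\mathcal P$ be convex, and let Assumptions 2.1 and 2.2 hold. Run Algorithm 1 with the family of Lemma 2.5(i). If $0<\varepsilon\le1$ and
$$T\ge C\Lambda^6\,\frac{d}{\eta_{\mathcal P^\delta}(v_\varepsilon)},\tag{5}$$
then, with probability at least $1-1/T$, its output satisfies $f(x_k)-f^*\le\varepsilon_k\le\varepsilon$.

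**Theorem 3.2 (Unknown noise class).** Run Algorithm 1 with the family of Lemma 2.5(ii). Then Theorem 3.1 holds simultaneously for all convex $\mathcal P$, with $\iota_{\mathcal P^\delta}$ in place of $\eta_{\mathcal P^\delta}$. Moreover, for any $\mathcal P$ and any budget, $f(x_k)-f^*\le\varepsilon_k$ with probability at least $1-1/T$.

*Proof sketch.* For the true candidate, the residuals are independent of the signs up to rounding, so it survives whatever the noise law. For a wrong slope, Lemmas 2.4 and 2.5 provide a test whose statistic has positive drift. The drift is affine in the noise law, so only the average of the laws $F_t$ matters, and this average lies in $\mathcal P$. The full proof is in Appendix B. ∎

The resolution $\delta$ is charged only through $\log(1/\delta)$. Some smoothing is necessary. The class of finitely supported laws on $[-1,1]$ has $\eta_{\mathcal P}\equiv2$, yet it allows every deterministic noise sequence bounded by 1.

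Call a law *$q$-tame* if it has a density $g$ such that each set $\{g(\cdot-u)>a\,g\}$, with $u\in\mathbb R$ and $a>0$, is a union of at most $q$ intervals up to a null set. Log-concave laws are 1-tame. Student laws, including Cauchy, and Gamma laws are 2-tame.

**Corollary 3.3.** Let the noise be i.i.d. with a $q$-tame law $F$ such that $\eta_F(\delta)\le1/T$ and $\mathbb P(|\xi|>1/(2\delta))\le1/T$. The algorithm of Theorem 3.2 reaches accuracy $\varepsilon\le1$ with probability at least $1-1/T$ whenever
$$T\ge Cq\Lambda^7\,d/\eta_F(v_\varepsilon).$$

For instance, take $\delta=\exp(-\log^2T)$. The two side conditions then hold for large $T$ if $F$ has a moment of some positive order and $\eta_F(v)=O(v^\gamma)$ for some $\gamma>0$.

**Remark 3.4.** No algorithm adapts to all laws. Let $F$ be the empirical law of $T^3$ hidden standard Gaussian draws. Averaged over $F$, the noise sequence is within $1/T$ in total variation of Gaussian white noise. By Theorem 6.1 below, a strategy that does not know $F$ therefore needs $T\ge cd/v_\varepsilon^2$.

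In contrast, take $\delta=v_\varepsilon/(4T^3)$. The support $S$ of $F^\delta$ has length at most $v_\varepsilon/2$, so averaging over $u\in[0,v_\varepsilon]$ gives a shift with $F^\delta(S+u)\le1/2$. Thus $\eta_{F^\delta}(v_\varepsilon)\ge c$, and $Cd\Lambda^6$ queries suffice when $F$ is known.

## 4 Cumulative regret

We now charge the learner at the query points. Let $\mathcal R_T(\mathcal P)$ be the minimax value of $\mathbb E\sum_{t\le T}(f(z_t)-f^*)$ over $f\in\mathcal F$ and $\mathcal P$-noises. With $\varepsilon_*$ a small enough constant, put
$$\mathcal W_T(\mathcal P)=\sup_{0<\varepsilon\le\varepsilon_*}\ \varepsilon\,\min\Big\{T,\ \frac{d}{\eta_{\mathcal P}(\varepsilon/\sqrt d)}\Big\}.$$

**Theorem 4.1.** For every $\beta\ge2$ and every convex $\mathcal P$,
$$c\,\mathcal W_T(\mathcal P)\le\mathcal R_T(\mathcal P)\le C\Lambda^6\,\mathcal W_T(\mathcal P^\delta).$$
The lower bound already holds for quadratic functions and i.i.d. noise. The upper bound holds without knowledge of $\mathcal P$ if $\eta$ is replaced by $\iota$.

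Neither $\mathcal W_T(\mathcal P)$ nor $\mathcal W_T(\mathcal P^\delta)$ involves the exponent $\beta$. When the two are comparable, higher order smoothness improves the final error but not the regret.

## 5 Explicit rates

Write $\bar\beta=\beta/(\beta-1)$. In the table, complexities and regrets are given up to logarithmic factors, for $\varepsilon\le\varepsilon_*$. Regrets are capped at $T$.

| | Noise class | $\eta_{\mathcal P}(v)$ | $T^*(\varepsilon,\mathcal P)$ | $\mathcal R_T(\mathcal P)$ |
|---|---|---|---|---|
| 1 | $F([-1,1])\ge\rho$ | $\rho^2v^2$ | $\rho^{-2}d^2\varepsilon^{-\bar\beta}$ | $d\sqrt T/\rho$ |
| 2 | $F(\{0\})\ge\rho$ | $\rho$ | $d/\rho$ | $d/\rho$ |
| 3 | $(1-\rho)\,\mathrm{Unif}[0,1]+\rho G$, with $G$ arbitrary and $\rho\le\frac1{20}$ | $\dfrac{v^2}{v+\rho}$ | $d^{3/2}\varepsilon^{-\bar\beta/2}+\rho d^2\varepsilon^{-\bar\beta}$ | $d^{3/2}+d\sqrt{\rho T}$ |
| 4 | one law with $\eta_F(v)\asymp v^\gamma$, $0<\gamma\le2$ | $v^\gamma$ | $d^{1+\gamma/2}\varepsilon^{-\gamma\bar\beta/2}$ | $d^{1+\gamma/2}$ if $\gamma\le1$; $d^{\frac12+\frac1\gamma}T^{1-\frac1\gamma}$ if $\gamma\ge1$ |

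In rows 1 and 2, a fraction $1-\rho$ of the answers may be arbitrarily wrong. Row 4 covers Gaussian and Cauchy noise ($\gamma=2$), uniform and exponential noise ($\gamma=1$), and Gamma noise with shape $\gamma<2$; see [14] for these moduli. Its constants depend on $F$.

The table follows from Theorems 3.2, 4.1 and 6.1, from Corollary 6.3 and its proof for row 4, and from the following computation.

**Proposition 5.1.** Let $v\le1/20$ and $\delta\le\rho v/20$. For the classes in rows 1–3, both $\eta_{\mathcal P}(v)$ and $\iota_{\mathcal P^\delta}(v)$ have the displayed order, with absolute constants. The class $\{F:\int u^2dF\le1\}$ behaves as row 1 with $\rho=1$.

For common i.i.d. laws the logarithms can be removed.

**Proposition 5.2.** Suppose that $\eta_F(v)=O(v^\gamma)$. Suppose also that the location parameter of $F$ can be estimated from $n$ observations with mean squared error $O(n^{-2/\gamma})$, uniformly in the location. Then, for $\varepsilon\le\varepsilon_*$,
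$$T^*(\varepsilon,\{F\})\asymp d^{1+\gamma/2}\varepsilon^{-\gamma\bar\beta/2},$$
with constants that may depend on $F$ but not on $d$ or $\varepsilon$.

For uniform noise, and for Gamma noise with shape $\gamma<2$, the sample minimum is such an estimator.

## 6 Lower bound

**Theorem 6.1.** Let the noise be i.i.d. with an arbitrary law $F$. Let $d\ge1$, $0<\varepsilon\le\varepsilon_*$ and $T\le c\,d/\eta_F(v_\varepsilon)$. For every randomized sequential strategy there is $f\in\mathcal F$ such that
$$\mathbb P\big(f(\hat x)-f^*>\varepsilon\big)\ge3/4 .$$

The usual arguments do not give this result. Divergences and mutual information may be infinite. Coordinatewise arguments lose a power of $d$ when $H_F^2(u)\asymp|u|^\gamma$ with $\gamma<2$, because a unit vector $a$ can have $\sum_i|a_i|^\gamma=d^{1-\gamma/2}$. We use instead the following statement about adaptive linear measurements.

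**Lemma 6.2.** There are absolute constants $c_0,c_1\in(0,1)$ with the following property. Let $\theta\sim N(0,v^2I_d)$. A strategy sequentially chooses $a_t\in\mathbb R^d$ and observes $\langle a_t,\theta\rangle+\xi_t$, where the $\xi_t$ are i.i.d. with an arbitrary law $F$. Suppose that it always stops with $\sum_t\max(1,\|a_t\|^2)\le N$, and that $N\eta_F(v)\le c_1d$. Then every estimator satisfies
$$\mathbb P\big(\|\hat\theta-\theta\|\le c_0v\sqrt d\big)\le1/8 .$$

*Proof sketch.* We occasionally disclose $\langle a_t,\theta\rangle$ exactly, and we compare the posterior with the Gaussian law on the undisclosed subspace. An unusually informative observation then costs one dimension rather than an unbounded amount of entropy. A direction in which the posterior is far from Gaussian is also disclosed, and the resulting drop in relative entropy pays for that dimension. The full proof is in Appendix B. ∎

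Call $\mathcal P$ *regular* if there are $\delta_0,\gamma_0>0$ such that $\eta_F(v)\le(v/\delta_0)^{\gamma_0}$ for all $F\in\mathcal P$ and $v>0$. Every density of bounded variation gives a regular singleton. By (3), every class becomes regular when an independent uniform round-off error of any positive size is added to the noise.

**Corollary 6.3.** Let $\mathcal P$ be convex and regular, let $\varepsilon\le\varepsilon_*$, and write $\eta=\eta_{\mathcal P}(v_\varepsilon)$. Then
$$c\,\frac d\eta\ \le\ \sup_{F\in\mathcal P}T^*(\varepsilon,\{F\})\ \le\ T^*(\varepsilon,\mathcal P)\ \le\ C'\,\frac d\eta\,\log^6\frac{4d}\eta ,$$
where $C'$ depends also on $\delta_0$ and $\gamma_0$.

Up to logarithms, an adaptive adversary is therefore no stronger than the least favorable i.i.d. noise, even when the law of that noise is announced to the learner.

## 7 Discussion and related work

**Zero-order optimization.** Kernel methods for highly smooth objectives go back to Polyak and Tsybakov [19]. The use of randomization against non-centered noise is developed in [12] and [1]. The upper bound $d^2\varepsilon^{-\beta/(\beta-1)}$ is due to Akhavan, Chzhen, Pontil and Tsybakov [2]. Zhang et al. [22] and Loginov et al. [16] recently proved it sharp, and these are the results closest to ours. Their lower bounds also rely on non-separable hard instances. From [16] we take the combination of random bases and spherical concentration in Lemma 2.3 and Proposition 5.2.

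Theorem 6.1 contains the Gaussian lower bound as a special case, and Theorem 4.1 extends the regret lower bound of Shamir [21]. Obozov, Dvinskikh and Gasnikov [17] study heavy-tailed centered noise whose law may depend on the current query. In that model heavy tails worsen the exponent of $1/\varepsilon$. Row 1 of our table shows that they do not under Assumption 2.2. The factor $\rho^{-2}$ in that row is familiar from regression with oblivious outliers [8].

**Statistical tools.** Least favorable noise laws were introduced by Huber [13] and used in recursive estimation by Polyak and Tsypkin [20]. Tests between convex sets of laws are due to Le Cam and Birgé [5], and Hellinger moduli as a description of minimax rates to Donoho and Liu [7]. Compton and Valiant [6] use interval tests for adaptive location estimation, and show that two-point testing rates are not always attainable for a location parameter. In our problem the learner can rescale the signal, which is what Lemma 2.4 exploits. The thresholding argument in Corollary 3.3 is the reverse data processing idea of [4, 18].

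Geometric radii resolve aliasing here as they do in phase estimation [15]. The disclosures in Lemma 6.2 are related in spirit to correlation rounding [3] and to the entropy-efficient decompositions of Eldan [9].

**Limitations.** We have not optimized the power of $\Lambda$ or tracked the condition number. Our bounds count queries and make no claim about running time. Corollary 3.3 and Remark 3.4 leave open the exact price of adaptation for laws with many oscillations.

## Appendix A. Auxiliary results

**Proof of Lemma 2.3.** Let $E(w)$ be $f(x_k+w)$ minus its Taylor polynomial of degree $\ell$ at $w=0$. Assumption 2.1 gives $\|\nabla E(w)\|\le L\|w\|^{\beta-1}$. We have $\Delta_j=P(r_j)+E_j(\zeta)$, where $P$ is the odd part of the Taylor polynomial along $\zeta$, so that $P'(0)=p^*$, and
$$E_j(\zeta)=\tfrac12\{E(r_j\zeta)-E(-r_j\zeta)\}.$$
The function $E_j$ is odd and $Lr_j^\beta$-Lipschitz on the unit ball. Concentration on the sphere [11] gives
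$$\mathbb P\big(|E_j(\zeta)|>tLr_j^\beta/\sqrt d\big)\le2e^{-ct^2}.\tag{6}$$
For $d\le2$ this follows directly from $|E_j|\le Lr_j^\beta$. Take $t=A\sqrt\Lambda/L$ and a union bound over the $dJ$ pairs $(\zeta,j)$. The condition $|\Delta_j|\le Mr_j$ holds by the definition of $M$. ∎

**Proof of Lemma 2.4.** Put $w=D-D'$. There is a polynomial $Q$ of degree at most $\ell$ with $Q(0)=0$, $|Q'(0)|>b$ and $|w_j-Q(r_j)|\le2L'r_j^\beta$. For $0\le j\le J-\ell$, let $m_j=\max_{0\le i<\ell}|w_{j+i}|$.

By (4), $br_j\le C_1(m_j+2L'r_j^\beta)$. The definition of $h$ gives $2C_1L'r_j^\beta\le br_j/2$. Hence
$$m_j\ge\frac{br_j}{2C_1}\ge2L'r_j^\beta .$$
Using (4) again, for $j\ge1$,
$$|w_{j-1}|\le|Q(2r_j)|+2L'(2r_j)^\beta\le(2C_1+2^\beta)m_j .$$
Thus $m_{j-1}\le C_2m_j$ with $C_2=2C_1+2^\beta$. Moreover,
$$m_0\ge\frac{bh}{2C_1}\ge \frac{c\,v_{\varepsilon_k}}{\sqrt\Lambda},\qquad m_{J-\ell}\le2Mr_{J-\ell}\le\tau .$$

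Given $t\in[0,v_{\varepsilon_k}]$, divide $t$ by $m_0$ with remainder, then divide the remainder by $m_1$, and so on. The first quotient is at most $C\sqrt\Lambda$, the others are at most $C_2$, and the last remainder is at most $\tau$.

Each $m_j$ equals some $|w_i|$, and each index $i$ is used at most $\ell$ times. So $t$ is within $\tau$ of a sum $\sum_in_i|w_i|$ with $n_i\le K$, for some $K\le C\sqrt\Lambda$. Replacing $w$ by $[D]-[D']$ changes this sum by at most $KJ\tau$. ∎

**Proof of Lemma 2.5.** Note that $J\le C\Lambda$, $K^2J^2\le C\Lambda^3$ and $\log|\mathcal L|\le C\Lambda^2$.

Fix $o,u\in\mathcal L$, and let $g_j^\pm$ be the density of $F^\delta$ shifted by $o_j\pm u_j$. For $\psi=\chi*\upsilon_\delta$, Jensen's inequality gives
$$\Gamma_F(o,u,\psi)\ge\tilde\Gamma_F(\chi):=\frac1J\sum_j\int\Big\{\chi_j\frac{g_j^+-g_j^-}2-\chi_j^2\,(g_j^++g_j^-)\Big\}.$$

(i) The maximum over $\chi$ is attained at $\chi_j=(g_j^+-g_j^-)/(4(g_j^++g_j^-))$, which is bounded by $1/4$. Its value is
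$$\max_\chi\tilde\Gamma_F(\chi)=\frac1{16J}\sum_j\int\frac{(g_j^+-g_j^-)^2}{g_j^++g_j^-}\ \ge\ \frac1{16J}\sum_jH^2_{F^\delta}(2u_j).$$

We use Fan's theorem [10]. It states that $\max_\chi\inf_F=\inf_F\max_\chi$ if the payoff is concave and upper semicontinuous in $\chi$ on a compact convex set, and convex in $F$ on a convex set. The set $\{|\chi_j|\le1/4\}$ is weak-$*$ compact in $(L^\infty)^J$. The payoff is affine in $F$ and concave in $\chi$. It is upper semicontinuous because $\int\chi^2g=\sup_{\phi\in L^\infty}\int(2\chi\phi-\phi^2)g$.

Hence there is a test $\psi^{o,u}$ such that, for all $F\in\mathcal P$,
$$\Gamma_F(o,u,\psi^{o,u})\ge\inf_{G\in\mathcal P^\delta}\frac1{16J}\sum_jH_G^2(2u_j).\tag{7}$$
Let $\Psi=\{\psi^{o,u}:o,u\in\mathcal L\}$.

If $u$ spans $v$, then every $t\in[0,v]$ can be written as
$$t=\sum_jn_j\cdot2|u_j|+t',\qquad 0\le n_j\le K,\quad|t'|\le4KJ\tau .\tag{8}$$
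For $G\in\mathcal P^\delta$, subadditivity and (3) give $H_G(t)\le K\sum_jH_G(2u_j)+\sqrt{4KJ/T}$. Therefore
$$\eta_G(v)\le2K^2J\sum_jH_G^2(2u_j)+8KJ/T .$$
Together with (7), this proves (i).

(ii) Let $B=1/\delta+v_{\varepsilon_0}+4KJ$ and $G=F^\delta$. Define
$$N_j=\sup_I\big|\sqrt{G(I-u_j)}-\sqrt{G(I+u_j)}\big|,$$
where the finite endpoints of $I$ lie in $[-B,B]$. Take an interval from the definition of $\iota_G(v)$ and move it by the successive steps in (8), or by their negatives. Telescoping gives, as in (i),
$$\iota_G(v)\le2K^2J\sum_jN_j^2+8KJ/T .\tag{9}$$

For $\chi_j=a\mathbf 1_{I+o_j}$ and $P_\pm=G(I\mp u_j)$, the $j$-th integral in $\tilde\Gamma_F$ equals $a(P_+-P_-)/2-a^2(P_++P_-)$. Its maximum over $|a|\le1/4$ is at least $(\sqrt{P_+}-\sqrt{P_-})^2/16$. Round $a$ toward zero to a multiple of $1/T$, and round the endpoints to $\tau\mathbb Z$. Since $G$ has density at most $1/(2\delta)$, the integral changes by at most $C/T$.

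Let $\Psi$ consist of all tests whose components are such rounded multiples of indicators, with finite endpoints bounded by $B+2M+2$. This family does not depend on $F$, and $\log|\Psi|\le C\Lambda^2$. It satisfies
$$\max_{\psi\in\Psi}\Gamma_F(o,u,\psi)\ge\frac1{16J}\sum_jN_j^2-\frac CT.$$
It also contains the zero test, so the left side is nonnegative. Now (9) proves (ii). ∎

## Appendix B. Proofs

**Proof of Theorems 3.1 and 3.2.** Let $\eta(\cdot)$ denote $\eta_{\mathcal P^\delta}$ in the first case and $\iota_{\mathcal P^\delta}$ in the second. In both cases $\lambda\le C\Lambda^2$.

*Deviations within a call.* Condition on the history at the start of the call and on the current basis. For $u\in\mathcal L$ and $\psi\in\Psi$, put
$$\tilde e_i=[o]_{j_i}+s_iu_{j_i}+\xi_i,\qquad\phi_i=\psi_{j_i}(\tilde e_i),\qquad X_i=s_i\phi_i-\phi_i^2,\qquad\tilde S_n(u,\psi)=\sum_{i\le n}X_i .$$
If $u=[\Delta]-[D]$, then $|e_i-\tilde e_i|\le\tau$. The summands are $(1/\delta)$-Lipschitz functions of the residual. Hence $|S_n(D,\psi)-\tilde S_n(u,\psi)|\le1$ for $n\le T$.

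For $u=0$, the sign $s_i$ is independent of $\phi_i$ given the past. Since $\cosh(\phi)e^{-\phi^2}\le1$, the process $\exp\tilde S_n(0,\psi)$ is a supermartingale.

For general $u$, the inequalities $e^{-z}\le1-z+z^2$ for $|z|\le1$ and $X_i^2\le2\phi_i^2$ give
$$\mathbb E[e^{-X_i/2}\mid\text{past}]\le1-\tfrac12\Gamma_{F_i}([o],u,\psi).$$
Let $\bar F_n=n^{-1}\sum_{i\le n}F_i$. Then $\exp\{(n\Gamma_{\bar F_n}([o],u,\psi)-\tilde S_n(u,\psi))/2\}$ is also a supermartingale.

Apply Ville's inequality and a union bound. With probability at least $1-1/(2T^2)$, for all $n$, $u$ and $\psi$,
$$\tilde S_n(0,\psi)\le\lambda,\qquad\tilde S_n(u,\psi)\ge n\Gamma_{\bar F_n}([o],u,\psi)-2\lambda .\tag{10}$$
There are at most $T$ calls and $T$ iterations. So (10) and the conclusion of Lemma 2.3 hold throughout the run with probability at least $1-1/T$. We work on this event.

*Accuracy.* By the first inequality in (10), the true candidate always survives. Every completed call therefore has $|p(\zeta)-p^*|\le b$. The vector $\hat g=\sum_\zeta p(\zeta)\zeta$ then satisfies $\|\hat g-\nabla f(x_k)\|^2\le\alpha\varepsilon_k$. Smoothness and the inequality $\|\nabla f\|^2\ge2\alpha(f-f^*)$ give
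$$f(x_k-\hat g/\bar L)-f^*\le\Big(1-\frac\alpha{\bar L}\Big)(f(x_k)-f^*)+\frac{\|\hat g-\nabla f(x_k)\|^2}{2\bar L}.\tag{11}$$
By induction, $f(x_k)-f^*\le\varepsilon_k$. In particular $\|x_k\|\le R_1$, so no reset occurs. This step uses no property of $\mathcal P$.

*Length of a call.* Suppose that a call at iteration $k$ does not stop at time $n\le T$. Then some candidate $(p,D)$ with $|p-p^*|>b$ survives. By Lemma 2.4, $u=[\Delta]-[D]\in\mathcal L$ spans $v_{\varepsilon_k}$. By (10),
$$n\max_{\psi\in\Psi}\Gamma_{\bar F_n}([o],u,\psi)\le3\lambda+2 .$$
Since $\bar F_n\in\mathcal P$, Lemma 2.5 gives $\eta(v_{\varepsilon_k})\le C\Lambda^5/n$. Consequently,
$$\text{iteration }k\text{ uses at most }C\Lambda^5d/\eta(v_{\varepsilon_k})\text{ queries.}\tag{12}$$

*Total cost.* Conditions (5) and (3) imply $1/T\le\eta(v_\varepsilon)\le v_\varepsilon/\delta$, so $\log(1/\varepsilon)\le2\Lambda$. There are thus at most $C\Lambda$ iterations with $\varepsilon_k>\varepsilon$. By (12) and the monotonicity of $\eta$, all of them are completed within the budget (5). ∎

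**Proof of Corollary 3.3.** Write $\eta=\eta_F(v_\varepsilon)$, and note that $\eta\ge1/T$. Choose $|u|\le v_\varepsilon$ such that $H:=H_F(u)$ satisfies $H^2\ge\eta/2$. Label $F$ and $F_u$ as $P$ and $Q$ so that the set $\{dQ>dP\}$ carries at least half of $H^2$. Put $w=(1-\sqrt{dP/dQ})_+$. Then
$$\frac{H^2}2\le\int_0^12t\,Q(w>t)\,dt\le\frac{H^2}4+2\log\Big(\frac2H\Big)\sup_{0<t<1}t^2Q(w>t).$$
So $t^2Q(w>t)\ge c\eta/\Lambda$ for some $t$.

The set $\{w>t\}$ is a union of at most $q$ intervals, and each of them satisfies $P(I)\le(1-t)^2Q(I)$. The one with the largest $Q$-mass has
$$\sqrt{Q(I)}-\sqrt{P(I)}\ge\sqrt{c\eta/(q\Lambda)} .$$
Truncating $I$ to $[-1/\delta,1/\delta]$ changes each square root by at most $T^{-1/2}$. By (3), so does replacing $F$ by $F^\delta$. The condition on $T$ then gives $\iota_{F^\delta}(v_\varepsilon)\ge c\eta/(q\Lambda)$, and Theorem 3.2 applies. ∎

**Proof of Lemma 6.2.** We may assume that the strategy is deterministic. We run it against a more generous oracle, from whose answers the original observations are simulated. This oracle sometimes discloses $\langle a_t,\theta\rangle$ exactly.

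Let $V_t$ be the span of the directions disclosed up to step $t$, and let $\pi_t$ be the posterior law of $\theta$. The projection $P_{V_t}\theta$ is known at that time. Define
$$\mathsf g_t=N\big(P_{V_t}\theta,\ v^2P_{V_t^\perp}\big),\qquad\Phi_t=\mathrm{KL}(\pi_t\|\mathsf g_t)+\dim V_t ,$$
so that $\Phi_0=0$. Put $\omega_t=\max(1,\|a_t\|)$ and $\eta_t=\omega_t^2\,\eta_F(v)$. We construct the oracle so that
$$\mathbb E[\Phi_t-\Phi_{t-1}\mid\text{past}]\le212\,\eta_t .\tag{13}$$

Fix the past and let $U=\langle a_t,\theta\rangle$. Let $\mu$ be its law under $\pi_{t-1}$, and let $\nu$ be its law under $\mathsf g_{t-1}$. The law $\nu$ is Gaussian, with some mean $m$ and variance at most $v^2\omega_t^2$. Set $W=(U-m)/(v\omega_t)$.

Since $\mathbb E_\nu e^{W^2/4}\le\sqrt2$, the Donsker–Varadhan inequality gives, for every law $\mu'$ of $U$,
$$\mathrm{KL}(\mu'\|\nu)\ge\tfrac14\mathbb E_{\mu'}W^2-\tfrac12 .\tag{14}$$
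By (2),
$$H_U^2:=H^2(F_U,F_m)\le2\eta_t(1+W^2).\tag{15}$$

We use two forms of the chain rule.

- Observing a variable $O$, with the reference law unchanged, raises the expected relative entropy by the mutual information $I(\theta;O)$.
- Disclosing $U$ conditions both the posterior and the reference law on $U$. It lowers the expected relative entropy by $\mathrm{KL}(\mu'\|\nu)$, where $\mu'$ is the current posterior law of $U$, and it raises $\dim V$ by at most one.

*Case 1: $\eta_t\ge1/2$ or $\mathrm{KL}(\mu\|\nu)\ge1$.* The oracle discloses $U$, and the observation is simulated from $F_U$. The expected increment of $\Phi$ is at most $1-\mathrm{KL}(\mu\|\nu)\le2\eta_t$.

*Case 2: otherwise.* Now (14) gives $\mathbb E_\mu W^2\le6$. Decompose
$$F_U=\min(F_U,2F_m)+(F_U-2F_m)_+ .$$
Let $g_U\in[0,2]$ be the density of the first part with respect to $F_m$, and let $p_U$ be the mass of the second part.

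The oracle draws $O\in\mathbb R\cup\{\star\}$ from the law $g_UF_m+p_U\delta_\star$. If $O\in\mathbb R$, it serves as the observation. If $O=\star$, the oracle discloses $U$, and the observation is simulated from the normalized second part. The observation thus has the correct law $F_U$. A simulation carried out after a disclosure does not change the posterior.

Use $x^2-2\le2(x-1)^2$ for the second part, and $(x^2-1)^2\le6(x-1)^2$ on $[0,\sqrt2]$ for the first. This gives
$$p_U\le2H_U^2,\qquad\int g_U\log g_U\,dF_m\le\int(g_U-1)^2dF_m\le6H_U^2 ,$$
where the middle inequality uses $\log g\le g-1$ and $\int g_U\,dF_m\le1$. By (15),
$$\log(p_U/\eta_t)\le\log\big(4(1+W^2)\big)\le W^2/4+3 .$$
Mutual information is at most the average divergence from any fixed law. Taking that law to be $(1-\eta_t)F_m+\eta_t\delta_\star$, we get
$$I(\theta;O)\le\mathbb E_\mu\big[6H_U^2+2\eta_t+p_U(W^2/4+3)\big].$$

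Given $O=\star$, the law of $U$ is proportional to $p_u\,\mu(du)$. By (14), the disclosure lowers the expected relative entropy by at least $\mathbb E_\mu[p_U(W^2/4-1/2)]$. It raises the expected dimension by at most $\mathbb E_\mu p_U$. The terms $p_UW^2/4$ cancel, and the expected increment of $\Phi$ is at most
$$\mathbb E_\mu\big[6H_U^2+2\eta_t+\tfrac92p_U\big]\le15\,\mathbb E_\mu H_U^2+2\eta_t\le212\,\eta_t .$$
This proves (13).

*Conclusion.* When the strategy stops, $\mathbb E\Phi\le212N\eta_F(v)\le212c_1d$. Let $\mathcal B$ be the ball of radius $c_0v\sqrt d$ around $\hat\theta$, and choose $c_0$ so that $2ec_0^2=e^{-64}$.

If $\dim V\le d/2$, the reference law $\mathsf g$ is an isotropic Gaussian in dimension $n\ge d/2$. Hence
$$\mathsf g(\mathcal B)\le\mathbb P(\chi_n^2\le2c_0^2n)\le(2ec_0^2)^{n/2}\le e^{-16d}.$$
Data processing then gives $\pi(\mathcal B)\le(\mathrm{KL}(\pi\|\mathsf g)+\log2)/(16d)$. Combining this with Markov's inequality for $\dim V$,
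$$\mathbb P(\theta\in\mathcal B)\le\frac{2\,\mathbb E\Phi}d+\frac{\log2}{16}\le\frac18$$
for $c_1=10^{-4}$. ∎

Since $\mathbb P(\|\theta\|>4v\sqrt d)\le1/16$, Lemma 6.2 has the following consequence. Under its hypotheses, there is a fixed $\theta$ such that
$$\|\theta\|\le4v\sqrt d,\qquad\mathbb P_\theta\big(\|\hat\theta-\theta\|>c_0v\sqrt d\big)\ge3/4 .\tag{16}$$

**Proof of Theorem 6.1.** Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. For $0<h\le1$, define
$$a(x)=\varphi(\|x/h\|^2)\,\frac xh,\qquad f_\theta(x)=\alpha\|x\|^2+\langle\theta,a(x)\rangle .$$
A query at $z$ is equivalent to a linear measurement of $\theta$ along $a(z)$, and $\|a(z)\|\le1$.

On the unit ball, the first two derivatives of $\|y\|^2$ have norm at most 2, and the higher ones vanish. Hence, for a unit vector $e$, the derivatives of $\varphi(\|y\|^2)\langle e,y\rangle$ up to order $\ell+1$ are bounded independently of $d$. The function $\langle\theta,a(\cdot)\rangle$ therefore has Hessian norm at most $C\|\theta\|h^{-2}$ and Hölder constant at most $C\|\theta\|h^{-\beta}$.

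Put $v=c_2h^\beta/\sqrt d$ with $c_2$ small, and let $\|\theta\|\le4v\sqrt d$. Then $\alpha I\preceq\nabla^2f_\theta\preceq3\alpha I$, the Hölder condition holds, and $f_\theta(0)=0$. The point $-\theta/(2\alpha h)$ has norm at most $\min(h/2,R)$. It lies in the region where $\varphi=1$, so it is the minimizer. Thus $f_\theta\in\mathcal F$.

Given an output $\hat x$, set $\hat\theta=-2\alpha h\hat x$. Strong convexity gives
$$f_\theta(\hat x)-f_\theta^*\ge\frac{\|\hat\theta-\theta\|^2}{8\alpha h^2}.$$
Choose $h$ so that $c_0^2c_2^2h^{2\beta-2}/(8\alpha)=\varepsilon$. Then $h\le1$ for $\varepsilon\le\varepsilon_*$, and $v$ is a constant multiple of $v_\varepsilon$. By (2), the condition on $T$ implies $T\eta_F(v)\le c_1d$. Now (16) completes the proof. ∎

**Proof of Corollary 6.3.** The first inequality follows from Theorem 6.1, and the second is immediate.

For the third, let $T\ge1/\eta$ and $\delta=\min\{1/2,\ \delta_0(16T)^{-1/\gamma_0}\}$. By (3), every $F\in\mathcal P$ satisfies
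$$\sqrt{\eta_{F^\delta}(v)}\ge\sqrt{\eta_F(v)}-\frac1{2\sqrt T}.$$
Hence $\eta_{\mathcal P^\delta}(v)\ge\eta_{\mathcal P}(v)/4$ whenever $\eta_{\mathcal P}(v)\ge1/T$. Moreover $\Lambda=O(\log(dT))$. So (5) holds for the stated budget. ∎

**Proof of Theorem 4.1.** *Upper bound.* Run Algorithm 1 with $\beta=2$ and $L=\bar L$, which is legitimate for every $f\in\mathcal F$. Work on the event used in the proof of Theorem 3.1.

Each query of iteration $k$ has regret at most $C(\varepsilon_k+h^2)\le C\varepsilon_k$. By (12), the iteration contributes at most $C\Lambda^5\mathcal W_T(\mathcal P^\delta)$; for $\varepsilon_k>\varepsilon_*$ this uses the monotonicity of the modulus. At most $C\Lambda$ iterations have $\varepsilon_k\ge1/T$. The remaining iterations and the failure event contribute at most $C$ in expectation. This is absorbed because $\mathcal W_T\ge\varepsilon_*/2$.

*Lower bound.* Fix $F\in\mathcal P$ and $\varepsilon\le\varepsilon_*\le R^2$. Put
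$$h=\sqrt\varepsilon,\qquad v=\frac{\alpha\varepsilon}{2\sqrt d},\qquad f_\theta(x)=\alpha\|x\|^2+\langle\theta,x/h\rangle .$$
For $\|\theta\|\le4v\sqrt d$ we have $\|x^*\|\le h$ and $f_\theta\in\mathcal F$. Let
$$n=\min\Big\{T,\ 1+\Big\lfloor\frac{c_1d}{10\,\eta_F(v)}\Big\rfloor\Big\}.$$

Run the strategy for $n-1$ measurements, with $a_t=z_t/h$. Abort just before the budget $N=10(n-1)$ of Lemma 6.2 would be exceeded. Output $\hat\theta=-2\alpha h\,n^{-1}\sum_{t\le n}z_t$, or $0$ after an abort.

Suppose that $\sum_{t\le n}\|z_t-x^*\|^2\le nh^2c_0^2/16$. Then $\sum_{t\le n}\max(1,\|a_t\|^2)\le5n$. So no abort occurs, because $5n\le N$ for $n\ge2$ and no measurement is made for $n=1$. By convexity, also $\|\hat\theta-\theta\|\le c_0v\sqrt d$.

By (16), there is therefore a $\theta$ for which the regret exceeds $\alpha c_0^2\varepsilon n/16$ with probability at least $3/4$. Apply (2), and take the supremum over $F$ and $\varepsilon$. ∎

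**Proof of Proposition 5.1.** Since $\iota_{\mathcal P^\delta}\le\eta_{\mathcal P}$, it suffices to bound $\eta_F$ from above for one $F\in\mathcal P$, and $\iota_G$ from below for every $G\in\mathcal P^\delta$.

*Row 1.* The density $g(x)=\rho\cos^2(\pi\rho x/2)$ on $[-1/\rho,1/\rho]$ belongs to the class. It satisfies $H_F^2(u)\le u^2\|(\sqrt g)'\|_2^2=\pi^2\rho^2u^2/4$.

Conversely, $G([-2,2])\ge\rho$, so some interval $(t,t+v]\subset[-3,3]$ has mass at least $\rho v/5$. The half-line $(-\infty,t]$ gives $\iota_G(v)\ge(\rho v/10)^2$.

For the second moment class, use the same density with $\rho=1$, together with the bound $G([-3,3])\ge3/4$.

*Row 2.* The law $\rho\delta_0+(1-\rho)N(0,\sigma^2)$, where $\delta_0$ here denotes the point mass at zero, has $\eta_F(v)\le2\rho+v^2/(4\sigma^2)$. Let $\sigma\to\infty$.

Conversely, $G((-\delta,\delta))\ge\rho$. This interval has at least $4/\rho$ disjoint translates by at most $v$, and one of them has mass at most $\rho/4$. Hence $\iota_G(v)\ge\rho/4$.

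*Row 3.* Let $\sqrt g$ equal $\sqrt{1-\rho}$ on $[0,1]$ and fall linearly to zero over a length $w=3\rho/(2(1-\rho))$ on each side. This density belongs to the class. Bounding the squared $L^2$ norm by the product of the $L^1$ and $L^\infty$ norms gives $H_F^2(u)\le2|u|\min(1,|u|/w)$.

Conversely, the distribution function of $G$ is at most $\rho$ at $-\delta$ and at least $4(\rho+v)$ at $9(\rho+v)$. Its square root thus gains at least $\sqrt{\rho+v}$ in at most $11(\rho+v)/v$ steps of length $v$. One of these steps gives $\iota_G(v)\ge v^2/(121(\rho+v))$. ∎

**Proof of Proposition 5.2.** The lower bound is Theorem 6.1.

For the upper bound, choose weights $w_0,\dots,w_{\ell-1}$ such that $\sum_iw_iQ(2^{-i})=Q'(0)$ for all polynomials in (4). Modify Algorithm 1 by dropping the reset and replacing Step 2 as follows. Estimate each value $f(x_k\pm2^{-i}h\zeta)$, $0\le i<\ell$, from $n$ queries. Form the corresponding estimates $\hat\Delta_i$, and return $p(\zeta)=h^{-1}\sum_iw_i\hat\Delta_i$.

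By (6),
$$\mathbb E\|\hat g-\nabla f(x_k)\|^2\le C\big(h^{2\beta-2}+d\,n^{-2/\gamma}h^{-2}\big).$$
This is at most $\alpha\varepsilon_k$ for $h=c\,\varepsilon_k^{1/(2\beta-2)}$ and $n=\lceil Cv_{\varepsilon_k}^{-\gamma}\rceil$. Then (11) gives $\mathbb Ef(x_k)-f^*\le\varepsilon_k$.

Stop as soon as $\varepsilon_k\le\varepsilon/3$ and apply Markov's inequality. The costs $2\ell dn$ of the iterations grow geometrically, so their sum is at most $Cd\,v_\varepsilon^{-\gamma}$. ∎
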